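# A Complexity Dichotomy for Traffic Aware Placement of Interdependent Middleboxes on a Fixed Path

Claude

*Autonomous unpublished manuscript*

**Abstract**—Middleboxes change the rate of the flows they process, so their placement determines the load on every link. For a single flow on a predetermined path, Ma et al. gave optimal placement algorithms for non-ordered and totally-ordered middlebox sets, and proved NP-hardness for general partial orders. We determine the boundary between these cases for paths without repeated nodes. For every class of dependency orders closed under deleting middleboxes, the problem is NP-hard if the class contains one of four explicit families, and is solvable in polynomial time otherwise. Hardness holds even when each node hosts one middlebox and each link weight equals the link load. The algorithm accepts arbitrary capacities and efficiently computable non-decreasing weights. Its running time is $L^{O(k^2+1)}$, where $L$ is the input length and $k$ is a parameter of the order called its ladder number. Under the Exponential Time Hypothesis, the quadratic exponent is optimal, already for step-function weights.

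**Index Terms**—NFV, middlebox, partial order, complexity dichotomy

## I. INTRODUCTION

With network function virtualization (NFV), an operator can choose the server on which each middlebox runs. The choice matters because compressors and filters shrink a flow, whereas encoders expand it. It is limited by the space on the servers and by dependencies, which require some middleboxes to be applied before others.

Ma, Sandoval, Beltran, Pan and Pissinou [1] formalized this as the Traffic Aware Placement of Interdependent Middleboxes (TAPIM) problem. On a predetermined path, they solved the cases in which no two middleboxes are ordered and in which every two are. Their Theorem 2 shows that the general case is NP-hard. Its proof encodes an arbitrary graph in the dependencies, and so leaves open what happens for simple dependency policies.

A small example shows the difficulty. A flow of rate 1 crosses three nodes with one space each. It needs a compressor of ratio 0.8, a decoder of ratio 1.2, and a filter of ratio 0.25 that must follow the decoder. The sequence compressor, decoder, filter loads the two links with 0.8 and 0.96. The sequence decoder, filter, compressor loads them with 1.2 and 0.3. No placement is best for both links. We identify the dependency patterns that allow such conflicts to accumulate into a hard problem.

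Our contributions all concern one flow on a predetermined path without repeated nodes.

1. We define the *ladder number* $k$ of a dependency order, and solve TAPIM exactly in time $L^{O(k^2+1)}$ (Theorem 1). Non-ordered sets have $k=0$, and totally-ordered sets have $k\le1$.
2. We prove NP-hardness on four families of orders: disjoint pairs, staircases, out-combs and in-combs (Theorems 2 and 3). For disjoint pairs with link-dependent linear weights, approximation within $2^{L^{1-\delta}}$ is also NP-hard, for every fixed $\delta\in(0,1)$.
3. We show that these four families are the only obstructions. This classifies every class of orders closed under deleting middleboxes, and is our main result (Theorem 4).
4. Under the Exponential Time Hypothesis (ETH), we rule out running time $f(k)L^{o(k^2)}$ for step-function weights (Theorem 5).

Section II discusses earlier work, and Section III gives the definitions. Sections IV and V treat bounded and unbounded ladder number. Section VI proves the lower bound on the exponent, and Section VII concludes.

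## II. RELATED WORKS

The closest work is [1] and its journal version [2]. For a fixed path, both give optimal algorithms for the two extreme orders and a heuristic for the others. The non-ordered case is also studied in [3]. Allybokus et al. [4] give an integer program for service chains with partial orders and anti-affinity rules. Amiri et al. [5] study the complexity of routing through waypoints. To our knowledge, no earlier work classifies the dependency orders for which TAPIM is tractable.

When every node has one space and all links have the same bandwidth, taking logarithms relates TAPIM feasibility to minimizing the maximum cumulative cost of a schedule. That problem is polynomial for series-parallel orders [6] and convex bipartite orders [7], and is inapproximable for general bipartite orders [7]. Each of our four families lies in one of these two tractable classes. Our reductions exploit differences between links.

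Our algorithm uses several known ideas. Dynamic programming over precedence-closed sets is classical [8], and Cygan et al. [9] prune its states by exchange arguments. Describing a set by a few generators when large induced matchings are absent goes back to bounds such as that of Balas and Yu [10]. Our ladders adapt the semi-ladders of Fabiański et al. [11], with adjacency complemented and one side required to be an antichain. Lemma 4 is a variant of their Ramsey argument. The new points are that this parameter bounds the states needed for TAPIM, and that every way of making it unbounded causes hardness.

## III. PROBLEM STATEMENT

We use the model of [1], with the existing link loads absorbed into the link data. A flow of initial rate $t>0$ follows a path of distinct nodes $v_1,\dots,v_n$. Node $v_i$ has $sc[i]$ spaces. For $i<n$, link $i$ joins $v_i$ to $v_{i+1}$. It has available bandwidth $bc[i]$, possibly infinite, and a non-decreasing weight function $weight_i$. Numbers are rational and written in binary, and weights can be evaluated in polynomial time. The input length is $L$.

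Each middlebox $m\in M$ has a ratio $ratio[m]\ge0$. The dependencies form a strict partial order on $M$, where $x\prec y$ means that $y$ depends on $x$. We then call $x$ a *predecessor* of $y$, and $y$ a *successor* of $x$. An *antichain* is a set of pairwise incomparable middleboxes. An *ideal* is a set that contains all predecessors of its members. Write
$$rate(I)=t\prod_{m\in I}ratio[m].$$

A *placement* is a sequence of ideals
$$\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq I_n=M,\qquad |I_i\setminus I_{i-1}|\le sc[i],$$
where node $v_i$ hosts $I_i\setminus I_{i-1}$. It is *feasible* if $rate(I_i)\le bc[i]$ for all $i<n$. TAPIM asks for a feasible placement of minimum cost
$$\sum_{i=1}^{n-1}weight_i\big(rate(I_i)\big).$$

A *suborder* is obtained by deleting middleboxes and keeping all relations among those that remain. A class of finite orders is *hereditary* if it is closed under isomorphism and suborders. The following four orders have elements $a_1,\dots,a_k,b_1,\dots,b_k$.

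| Order | Relations |
|---|---|
| Disjoint pairs $\mathrm{Pair}_k$ | $a_i\prec b_i$ for all $i$ |
| Staircase $\mathrm{Stair}_k$ | $a_i\prec b_j$ for all $i\le j$ |
| Out-comb $\mathrm{Out}_k$ | those of $\mathrm{Stair}_k$, and $a_1\prec\dots\prec a_k$ |
| In-comb $\mathrm{In}_k$ | those of $\mathrm{Stair}_k$, and $b_1\prec\dots\prec b_k$ |

Up to isomorphism, reversing all relations fixes the first two orders and exchanges the last two.

**Definition.** An *up-ladder* of length $k$ consists of an antichain $x_1,\dots,x_k$ and middleboxes $y_1,\dots,y_k$ such that
$$x_i\prec y_i\ \text{ for all } i,\qquad x_j\not\prec y_i\ \text{ for all } j>i.$$
A *down-ladder* is an up-ladder of the reversed order. The *ladder number* is the largest length of a ladder of either kind.

## IV. MIDDLEBOX PLACEMENT WITH BOUNDED LADDER NUMBER

Let $k$ be the ladder number of $M$. It can be computed in time $|M|^{O(k+1)}$ by searching for ladders of increasing length. The order may have exponentially many ideals even when $k=0$. We first restrict the form of an optimal placement, then list the ideals that such a placement can use, and finally optimize over the list.

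### A. Stable Sequences

Give the middleboxes distinct *ranks* in non-decreasing order of ratio. A *sequence* is a listing of $M$ in which every middlebox follows its predecessors. It is *stable* if, whenever $x$ appears before $y$ and has higher rank, exchanging $x$ and $y$ violates a dependency.

**Lemma 1.** If a feasible placement exists, then some optimal placement consists of prefixes of a stable sequence.

*Proof.* Every placement consists of prefixes of a sequence, obtained by listing the middleboxes node by node. Among the sequences that arise from optimal placements, take the lexicographically smallest by rank.

Suppose that $x$ appears before $y$, has higher rank, and can be exchanged with $y$. Make the exchange and keep the prefix lengths. Each prefix is either unchanged as a set, or has $x$ replaced by $y$. Since $ratio[y]\le ratio[x]$, no link rate increases. The new placement is feasible and optimal, and its sequence is lexicographically smaller. This is a contradiction. ∎

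### B. Candidate Ideals

Let $\mathcal F$ consist of all sets that the following choices can produce.

1. Choose $Z\subseteq M$ with $|Z|\le k$. Let $J$ be the set of predecessors of members of $Z$. Let $A$ be the set of minimal elements of $M\setminus J$.
2. Choose lists $u_1,\dots,u_p$ and $d_1,\dots,d_q$ of middleboxes, with $p,q\le k$. Label each $a\in A$ with a pair $(i,j)$. Here $i$ is the least index with $a\prec u_i$, and $j$ is the least index with $d_j\prec a$. An entry is 0 if there is no such index.
3. For each label, choose a number, and select that many lowest-ranked members of $A$ with that label.
4. Output the union of $J$ and the selected middleboxes.

Every output is an ideal, because $J$ is an ideal and contains all predecessors of members of $A$. There are at most $(k+1)^2$ labels, so the number of choices, and hence $|\mathcal F|$, is at most
$$(|M|+1)^{3k+(k+1)^2}.\tag{1}$$

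**Lemma 2.** Every prefix of a stable sequence belongs to $\mathcal F$.

*Proof.* Let $I$ be a prefix of a stable sequence $\pi$, and let $X$ be its set of maximal elements. The predecessors of members of $X$ form the set $J=I\setminus X$. Take an inclusion-minimal $Z\subseteq X$ whose predecessors still form $J$. Each member of $Z$ has a predecessor that precedes no other member of $Z$ in the order $\prec$. This gives a down-ladder, so $|Z|\le k$. With this choice in step 1 we have $X\subseteq A$, and therefore
$$I=J\cup(I\cap A).$$

For $a\in A$, let $next(a)$ be its earliest successor in $\pi$, and $prev(a)$ its latest predecessor, when these exist. List the distinct values of $next$ as $u_1,\dots,u_p$, in the order of $\pi$. Pick $x_i\in A$ with $next(x_i)=u_i$. For $j>i$, the middlebox $u_i$ appears before every successor of $x_j$, so $x_j\not\prec u_i$. Since $A$ is an antichain, this is an up-ladder, and $p\le k$.

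Symmetrically, list the distinct values of $prev$ as $d_1,\dots,d_q$, in the reverse order of $\pi$. They give a down-ladder, so $q\le k$.

With these lists in step 2, the label of $a$ records exactly $next(a)$ and $prev(a)$, or their absence. Suppose that $a$ and $a'$ have the same label. Then every predecessor of either appears before both, and every successor of either appears after both. Hence they can be exchanged, and stability implies that they appear in order of rank.

Thus, for each label, $I$ contains an initial part by rank of the middleboxes with that label. Step 3 can select exactly $I\cap A$. ∎

### C. Optimal Placement

For $I\in\mathcal F$ and $i<n$, let $c_i(I)=weight_i(rate(I))$ if $rate(I)\le bc[i]$, and $c_i(I)=\infty$ otherwise. Let $c_n(I)=0$. Start from $\mathrm{OPT}(0,\emptyset)=0$, with all other entries of row 0 infinite, and compute
$$\mathrm{OPT}(i,I)=c_i(I)+\min\big\{\mathrm{OPT}(i-1,I'):\ I'\in\mathcal F,\ I'\subseteq I,\ |I\setminus I'|\le sc[i]\big\}.\tag{2}$$

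**Theorem 1.** On a predetermined path without repeated nodes, TAPIM with ladder number $k$ can be solved exactly in time $L^{O(k^2+1)}$.

*Proof.* By induction on $i$, recurrence (2) minimizes over the feasible partial placements whose ideals lie in $\mathcal F$. By Lemmas 1 and 2, every feasible instance has an optimal placement using only these ideals. Hence $\mathrm{OPT}(n,M)$ is the optimum, or is infinite if the instance is infeasible. Backtracking recovers the placement. There are at most $n|\mathcal F|^2$ transitions, and (1) gives the time bound. ∎

The $x_i$ of an up-ladder form an antichain and have pairwise different successor sets. The analogous fact holds for down-ladders. This gives three useful cases.

- A chain of any number of stages, each an arbitrarily large non-ordered set, has $k\le1$. This includes both cases solved in [1].
- An order with no antichain larger than $w$ has $k\le w$. The bound still holds after each element is replaced by a non-ordered set with arbitrary ratios.
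- If the order is generated by rules $x\prec y$ that each involve one of $c$ distinguished middleboxes, then $k\le c$. Indeed, in an up-ladder there is a distinguished $z_i$ with $x_i\preceq z_i\preceq y_i$ for each $i$. If $z_i=z_j$ with $i<j$, then $x_j\preceq y_i$, which is impossible. Down-ladders are symmetric.

## V. MIDDLEBOX PLACEMENT WITH UNBOUNDED LADDER NUMBER

We first show how to work with sums instead of products. We then prove hardness for the four families and complete the classification.

### A. Additive Instances

An *additive instance* has $n=|M|$ nodes with one space each, so its placements are the sequences of $M$. Each middlebox has an integer *size* $w(m)$. Put $W=\sum_m|w(m)|\ge1$. The *height* $h_i$ of link $i$ is the total size of the first $i$ middleboxes. A sequence is feasible if $h_i\le\beta_i$ for given integer *limits* $\beta_i\ge-W$.

**Lemma 3.** An additive instance can be converted in polynomial time into a TAPIM instance with the same order and the same feasible sequences. Equal limits become equal bandwidths. In addition, either of the following objectives can be represented.

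(a) A budget $\sum_ih_i\le\Phi$, with $\Phi$ an integer, becomes a cost budget in which every link weight equals the rate on that link.

(b) Tabulated non-decreasing step functions of the heights become tabulated non-decreasing step functions of the rates.

*Proof.* Set $\varepsilon=1/(4nW^2)$, $t=1$, $ratio[m]=1+\varepsilon w(m)$ and $bc[i]=1+\varepsilon(\beta_i+\frac12)$. Expanding the product gives
$$|rate(I_i)-1-\varepsilon h_i|\le\sum_{j\ge2}\frac{(\varepsilon W)^j}{j!}\le(\varepsilon W)^2=\frac{\varepsilon}{4n}.$$
Heights are integers, so $h_i\le\beta_i$ is equivalent to $rate(I_i)\le bc[i]$. Likewise, $\sum_ih_i\le\Phi$ is equivalent to $\sum_irate(I_i)\le n-1+\varepsilon(\Phi+\frac12)$. For (b), note that $h_i$ is the integer nearest to $(rate(I_i)-1)/\varepsilon$. ∎

### B. Disjoint Pairs

**Theorem 2.** Consider TAPIM on the orders $\mathrm{Pair}_k$, with one space per node.

(a) Deciding whether a feasible placement exists is NP-hard.

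(b) Fix $\delta\in(0,1)$. With infinite bandwidths and weights $weight_i(x)=\rho_ix$, where the $\rho_i>0$ are part of the input, approximation within $2^{L^{1-\delta}}$ is NP-hard.

*Proof.* We reduce from Numerical Matching with Target Sums. The input consists of positive integers $x_i,y_i,B_i$ for $1\le i\le q$, with $\sum B_i=\sum x_i+\sum y_i$. The question is whether the $x$'s can be matched with the $y$'s so that the $i$th match has sum $B_i$. This is NP-complete even for polynomially bounded numbers [12, SP17].

Let $U=\max_i x_i$, and build an additive instance on $\mathrm{Pair}_{2q}$.

1. For each $x_i$, create an *$x$-pair* $a\prec b$ with sizes $x_i$ and $-x_i$.
2. For each $y_i$, create a *$y$-pair* $a\prec b$ with sizes $U+y_i$ and $-(U+y_i)$.
3. Give links $4i-3,\,4i-2,\,4i-1,\,4i$ the limits $U,\ U+B_i,\ U,\ 0$, omitting the nonexistent link $4q$.

Call a pair *open* on a link if exactly one of its members lies before that link. The height of a link is the sum of the positive sizes of its open pairs.

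Given a matching, fill positions $4i-3,\dots,4i$ with its $i$th match, nesting the $y$-pair inside the $x$-pair. All limits hold.

Conversely, take a feasible sequence. No pair is open after position $4i$, so each block of four positions contains two complete pairs. A $y$-pair can be open only on the middle link of its block, so it occupies the two middle positions. There are $q$ blocks and $q$ such pairs. Hence each block has a $y$-pair nested inside an $x$-pair. The middle limit gives $x+y\le B_i$ for the two numbers in block $i$. Since the totals agree, all these inequalities are equalities. Lemma 3 now proves (a).

For (b), keep the same sizes and limits. Set $t=1$, $ratio[m]=R^{w(m)}$ and $\rho_i=R^{-\beta_i}$, where $R\ge2$ is a power of two. The cost is $\sum_iR^{h_i-\beta_i}$. Its minimum is at most $n$ if a matching exists, and at least $R$ otherwise.

We have $L\le Q\log_2R$ for an integer $Q\ge n$ that is polynomial in $q$ and independent of $R$. Take $R=2^{Q^d}$, with a fixed integer $d\ge2/\delta$. Then $L^{1-\delta}\le Q^{(d+1)(1-\delta)}\le Q^{d-1}$, and $n2^{Q^{d-1}}<R$. The stated approximation would therefore distinguish the two cases. ∎

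### C. Staircases and Combs

**Theorem 3.** TAPIM is NP-hard on each of the families $\mathrm{Stair}_k$, $\mathrm{Out}_k$ and $\mathrm{In}_k$. This holds when every node has one space, every link weight equals the rate on that link, and all links but one have the same bandwidth.

*Proof.* We reduce from Subset Sum [12], with positive items $s_1,\dots,s_q$ and target $0<s^*\le\sum s_i$.

We first make the numbers convex. Let $K=1+\sum s_i$ and $k=8q+1$. Put $\sigma(8i-7)=s_i$ for $1\le i\le q$, and $\sigma(j)=0$ for all other $0\le j\le k$. Define
$$g(j)=Kj^2+\sigma(j),\qquad \Theta=\frac K2\sum_{j=1}^{8q}j^2+s^*.$$
We have $g(0)=0<g(1)$, and the second differences of $g$ are at least $2K-2\max\sigma>0$. Thus the increments of $g$ are positive and increasing.

We claim that the Subset Sum instance has a solution exactly when
$$\text{some } S\subseteq\{1,\dots,8q\}\text{ has } |S|=4q\text{ and }\sum_{j\in S}g(j)=\Theta.\tag{3}$$
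Prouhet's classical sets $\{0,3,5,6\}$ and $\{1,2,4,7\}$ have equal cardinalities, sums and sums of squares. So do their translates by a common number. Given a solution, take for each $i$ the first set if item $i$ is used and the second otherwise, translated by $8i-7$. The union satisfies (3). This splitting also shows that $\sum_{j\le8q}j^2$ is even. Conversely, (3) gives $\sum_{j\in S}\sigma(j)\equiv s^*\pmod K$. Both sides lie in $[0,K)$, so they are equal.

Let $G=\sum_{j<k}g(j)$, $\Lambda=2kG+1$ and $T=k+4q$. Build an additive instance with $2k$ middleboxes.

1. Set $w(a_j)=\Lambda\,(g(j)-g(j-1))$ for $1\le j\le k$.
2. Set $w(b_j)=-g(j)$ for $j<k$, and $w(b_k)=-\Lambda g(k)$.
3. Give link $T$ the limit $\Lambda g(k)-\Theta$, and every other link the limit $\Lambda(g(k)-1)$.
4. Set the budget for the sum of the heights to $\Phi=\Lambda\big(\sum_{j=1}^kg(j)+\Theta\big)$.

Suppose that $S$ satisfies (3). List $a_1,\dots,a_k$, inserting $b_j$ directly after $a_j$ for each $j\in S$. Then list $b_k$, followed by the remaining middleboxes. This sequence respects $\mathrm{Out}_k$, and hence $\mathrm{Stair}_k$. The height after $a_j$, or after $b_j$ with $j\in S$, is at most $\Lambda g(j)$. The height after $a_k$ is $h_T=\Lambda g(k)-\Theta$, and all later heights are at most 0. The limits and the budget hold.

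Conversely, take a sequence that respects $\mathrm{Stair}_k$ and meets the limits and the budget. The middlebox $b_k$ follows all the $a$'s. Every link between the last $a$ and $b_k$ has height at least $\Lambda g(k)-G>\Lambda(g(k)-1)$. Only link $T$ allows this. Hence the last $a$ is in position $T$, and $b_k$ is in position $T+1$.

Let $S$ index the $b$'s in the first $T$ positions. Then $|S|=4q$, and the limit of link $T$ gives $\sum_{j\in S}g(j)\ge\Theta$.

Since the increments of $g$ increase, any $j$ of the $a$'s have total size at least $\Lambda g(j)$. The $a$'s therefore contribute at least $\Lambda g(j)$ to the link following the $j$th $a$ in the sequence. They also contribute at least $\Lambda g(j)$ to the link following $b_j$, for $j\in S$. After link $T$, the $a$'s and $b_k$ cancel. The other $b$'s contribute at least $-G$ to each link. Therefore
$$\Phi\ge\sum_ih_i\ge\Lambda\Big(\sum_{j=1}^kg(j)+\sum_{j\in S}g(j)\Big)-2kG.$$
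As $\Lambda>2kG$, integrality gives $\sum_{j\in S}g(j)\le\Theta$. Thus (3) holds. The reduction is therefore correct for both $\mathrm{Stair}_k$ and $\mathrm{Out}_k$.

For $\mathrm{In}_k$, reverse the order $\mathrm{Out}_k$, negate all sizes, and read each sequence backwards. The new heights are $h'_i=h_{2k-i}-\sum_mw(m)=h_{2k-i}+G$. Reverse the list of limits, add $G$ to each, and add $(2k-1)G$ to the budget. The resulting instance is equivalent. Lemma 3(a) completes all three reductions. ∎

### D. Hereditary Classes

**Lemma 4.** An order with ladder number at least $27^k$ has $\mathrm{Pair}_k$, $\mathrm{Stair}_k$, $\mathrm{Out}_k$ or $\mathrm{In}_k$ as a suborder.

*Proof.* The four families are closed under reversal, so assume there is an up-ladder of length $27^k$. We never have $y_i\preceq x_j$, since this would give $x_i\prec x_j$. For $i<j$ we never have $y_j\preceq y_i$, since this would give $x_j\prec y_i$. In particular, the elements of the ladder are distinct.

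For $i<j$, the only undetermined relations are $x_i\prec y_j$ and $y_i\prec y_j$, and the second implies the first. Color $\{i,j\}$ according to whether neither, only the first, or both hold. By Ramsey's theorem, any 3-coloring of the pairs of $3^{3k}$ indices has $k$ indices whose pairs all share a color. The three colors give $\mathrm{Pair}_k$, $\mathrm{Stair}_k$ and $\mathrm{In}_k$, respectively. ∎

**Theorem 4.** Let $\mathcal C$ be a hereditary class. Consider TAPIM on a predetermined path without repeated nodes, with the dependency order in $\mathcal C$.

(a) If $\mathcal C$ contains every member of one of the four families, the problem is NP-hard. This holds even when each node has one space and each link weight equals the rate on that link.

(b) Otherwise, $\mathcal C$ has bounded ladder number, and the problem is solvable in polynomial time.

*Proof.* Part (a) follows from Theorems 2(a) and 3. In case (b), the class omits a member of each family. Each member is a suborder of all larger members of its family, so for some $k$ the class omits all four orders of index $k$. By Lemma 4, all its ladder numbers are below $27^k$, and Theorem 1 applies. ∎

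## VI. OPTIMALITY OF THE EXPONENT

The quadratic exponent in Theorem 1 comes from choosing a number for each of the $(k+1)^2$ labels. We now construct orders of ladder number $O(k)$ in which $k^2$ numbers can be chosen independently.

We use the following standard consequence of ETH. For some $\delta>0$, Subset Sum with $q$ items of $O(q)$ bits has no $O(2^{\delta q})$-time algorithm. This follows from the sparsification lemma [13] and the textbook reduction from 3-SAT [14].

**Theorem 5.** Unless ETH fails, no algorithm solves TAPIM with ladder number at most $k$ in time $f(k)L^{o(k^2)}$, for any function $f$. This holds with one space per node and tabulated non-decreasing step functions as weights.

*Proof.* Take a Subset Sum instance with positive items $s_1,\dots,s_q$ and target $0<s^*\le\sum s_i$. Fix an integer $\kappa$. Split the items into $\kappa^2$ groups of at most $\lceil q/\kappa^2\rceil$ items, indexed by $c=(c_1,c_2)\in\{1,\dots,\kappa\}^2$. Put $N=2^{\lceil q/\kappa^2\rceil}$ and $K=1+\sum s_i$.

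List all subset sums of group $c$, with repetitions, as $\sigma_c(0)=0,\sigma_c(1),\dots,\sigma_c(2N)$. Let $g_c(y)=Ky^2+\sigma_c(y)$. As before, $g_c$ has positive increasing increments. Reduction modulo $K$ shows that the instance has a solution exactly when
$$\sum_cg_c(y_c)=B,\qquad y_c\in\{0,\dots,2N\},\tag{4}$$
is solvable for some $B\in\{Kj+s^*:0\le j\le4\kappa^2N^2\}$. For each such $B$ we build an additive instance.

*Construction.*

1. **Zones.** Put $p_c=10c_1$, $p'_c=10(\kappa+1)c_2$ and $\gamma_c=p_c+p'_c$. The $\gamma_c$ are distinct multiples of 10. For $i,j\in\{-1,0,1\}$, the numbers $p_c+i$ name $3\kappa$ *early zones*, and the numbers $p'_c+j$ name $3\kappa$ *late zones*. Zones lie along the path in increasing order, so all early zones come first. Between consecutive zones there is a *gap* of two positions.

2. **Segments.** Each group $c$ has a *segment* $(p,c)$ of $12N$ consecutive positions in each of its six zones $p$. A zone consists of its segments, in decreasing order of $\gamma_c$.

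3. **Classes.** For each $c,i,j$, create a *class* of $8N$ middleboxes. Each member has *window* $[p_c+i,\,p'_c+j]$ and *value* $\gamma_c+i+j$. The two *home segments* of the class are $(p_c+i,c)$ and $(p'_c+j,c)$.

4. **Sizes.** Each member has an *offset*, which is zero outside the classes $(c,-1,-1)$. In such a class, $3N$ members have offset 0, and $3N$ have offset $g_c(2N)$. The other $2N$ have offsets $g_c(y)-g_c(y-1)$ for $1\le y\le2N$. Thus the $3N+y$ smallest offsets sum to $g_c(y)$, for $0\le y\le 2N$. Let $\Lambda$ be $1+B$ plus the sum of all offsets. A member of value $\alpha$ and offset $o$ has size $-\Lambda\alpha+o$. Let $H$ be the sum of the absolute sizes of all class members.

5. **Separators.** Create a chain $u_1\prec d_1\prec\dots\prec u_{6\kappa-1}\prec d_{6\kappa-1}$, with $w(u_r)=3H$ and $w(d_r)=-3H$. Associate $u_r,d_r$ with the $r$th gap. A member with window $[p,p']$ is a successor of the separators of all gaps before zone $p$. It is a predecessor of the separators of all gaps after zone $p'$.

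6. **Limits.** The *reference assignment* sends half of each class to each of its homes, which fills every segment exactly. Number the segments along the path, and let $D^*_\ell$ be the total value it assigns to the first $\ell$ segments. The link following segment $\ell$, if there is one, has limit $-\Lambda D^*_\ell+\Lambda-1$. For the last early segment, lower this to $-\Lambda D^*_\ell+B$. The link joining the two positions of a gap has limit $4H$. Every other link has limit $H$.

7. **Weights.** The *probe* of $c$ is the link after the first $6N$ positions of segment $(p_c-1,c)$. If this is segment $\ell$, put
$$\mu_c=D^*_{\ell-1}+6N(\gamma_c-1)+3N.$$
At height $h$, the probe has weight $g_c(2N)-g_c(\hat y)$, where $\hat y$ is $\lceil-h/\Lambda\rceil-\mu_c$ truncated to $[0,2N]$. This is a non-decreasing step function with $2N+1$ values. All other weights are zero.

Every window starts in an early zone and ends in a late one. Hence step 5 defines a partial order in which class members are pairwise incomparable. They have at most $3\kappa$ different successor sets and at most $3\kappa$ different predecessor sets. An antichain contains at most one separator, so the ladder number is at most $3\kappa+1$.

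We show that (4) is solvable exactly when some feasible sequence costs at most $\sum_cg_c(2N)-B$. Consider any feasible sequence.

*The separators fill the gaps.* Every link between $u_r$ and $d_r$ has height at least $2H$, so it must join the two positions of a gap. There are $6\kappa-1$ such links, and no two are consecutive. Thus $u_r,d_r$ occupy the $r$th gap. Every class member consequently lies in a zone within its window.

On any link not inside a gap, the separators cancel and the offsets contribute a number in $[0,\Lambda)$. So the total value before that link is $\lceil-h/\Lambda\rceil$, where $h$ is its height. If $D_\ell$ denotes the total value in the first $\ell$ segments, the limits give $D_\ell\ge D^*_\ell$.

*Every member is in a home segment.* Choose $0<\eta<1/\max_c\gamma_c$, and give segment $(r,c)$ the coordinate $r-\eta\gamma_c$. These coordinates $C_1,\dots,C_e$, where $e=6\kappa^2$, strictly increase along the path. Let $\Psi$ be the sum, over all class members, of the value times the coordinate of the segment occupied. Summation by parts gives
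$$\Psi=D_eC_e-\sum_{\ell<e}D_\ell\,(C_{\ell+1}-C_\ell).$$
Let $\Psi^*$ be the same sum for the reference assignment. Since $D_e=D^*_e$, we have $\Psi\le\Psi^*$, with equality only if $D_\ell=D^*_\ell$ for all $\ell$.

A member with window $[p,p']$ has value $\alpha=p+p'$. In segment $(r,c')$, it contributes
$$\alpha(r-\eta\gamma_{c'})=(r-p)(p'-r)+\frac\eta2(\alpha-\gamma_{c'})^2+\Big[r^2-\frac\eta2\gamma_{c'}^2\Big]+\Big[pp'-\frac\eta2\alpha^2\Big].\tag{5}$$
The first bracket depends only on the segment, and the second only on the member. Their totals are therefore the same for every assignment that fills the segments.

The first term on the right of (5) is non-negative, and is zero exactly when $r\in\{p,p'\}$. The second term is smallest exactly when $c'$ is the member's own group: then $|\alpha-\gamma_{c'}|\le2$, and otherwise $|\alpha-\gamma_{c'}|\ge8$. The reference assignment minimizes both terms for every member, so $\Psi\ge\Psi^*$.

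Equality follows. Hence every member is in a home segment, and every segment has its reference total value.

*Each group encodes one number.* Fix $c$, and let $4N+\Delta_{ij}$ members of class $(c,i,j)$ lie in its early home. The counts and total values of the six segments of $c$ give
$$\sum_j\Delta_{ij}=\sum_jj\,\Delta_{ij}=0\quad\text{for all }i,\qquad \sum_i\Delta_{ij}=\sum_ii\,\Delta_{ij}=0\quad\text{for all }j.$$
Every row and column is thus a multiple of $(1,-2,1)$. For some integer $z_c$,
$$\Delta=z_c\begin{pmatrix}1&-2&1\\-2&4&-2\\1&-2&1\end{pmatrix}.\tag{6}$$
The central entry gives $|z_c|\le N$. Put $y_c=N+z_c$. Class $(c,-1,-1)$ has $3N+y_c$ early members, so the limit after the last early segment gives
$$\sum_cg_c(y_c)\le B.\tag{7}$$

Segment $(p_c-1,c)$ contains $3N+y_c$, $6N-2y_c$ and $3N+y_c$ members of values $\gamma_c$, $\gamma_c-1$ and $\gamma_c-2$, respectively. The total value before its probe is therefore at most $\mu_c+y_c$. Equality holds if the segment is sorted by decreasing value, because $3N+y_c\le6N\le9N-y_c$. It follows that the cost is at least
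$$\sum_cg_c(2N)-\sum_cg_c(y_c).$$
Together with (7), this shows that a feasible sequence of cost at most $\sum_cg_c(2N)-B$ yields a solution of (4).

Conversely, take a solution of (4). Put the separators in their gaps, and divide each class between its homes according to (6), with $z_c=y_c-N$. Send the smallest offsets to the early homes, and sort each segment by decreasing value. Every segment has its reference count and value, and the early offsets sum to $B$. All dependencies and limits hold, and the cost is exactly $\sum_cg_c(2N)-B$.

*Running time.* By Lemma 3(b), we obtain $4\kappa^2N^2+1$ TAPIM instances. Each has ladder number at most $3\kappa+1$ and is built in time $(\kappa qN)^{O(1)}$, with an absolute constant in the exponent. For fixed $\kappa$, the supposed algorithm would solve Subset Sum in time $N^{\theta(\kappa)}\mathrm{poly}(q)$, where $\theta(\kappa)=o(\kappa^2)$. Since $N\le2^{q/\kappa^2+1}$, a sufficiently large fixed $\kappa$ makes this $O(2^{\delta q})$, contradicting ETH. ∎

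## VII. CONCLUSIONS

We have classified TAPIM, for one flow on a predetermined path without repeated nodes, over all hereditary classes of dependency orders. Unless P = NP, the problem is polynomial exactly when the ladder number is bounded. Disjoint pairs, staircases and the two kinds of comb are the only obstructions. For general non-decreasing weights, the exponent of our algorithm is optimal up to a constant factor under ETH.

Two questions remain. Theorem 3 uses large numbers written in binary, and does not settle how well staircases and combs can be approximated. Theorem 5 uses step functions, so a smaller exponent may be possible for linear weights.
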